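# Many Outcomes Remove Unobserved Confounding: Minimax Identification under Generalized Sensitivity Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp sensitivity bounds do not shrink as more units are observed. In this paper, we show that unobserved confounding can be removed by observing more *outcomes*. Suppose that the treatment leaves each of $m$ bounded outcomes unaffected, independently, with probability at least $(1+\kappa)/2$. The analyst does not know which ones. Earlier results for this problem assume a factor model, whereas we leave the dimension of the confounder, the dependence between the outcomes, and the effects unrestricted. We prove the following. (i) Under latent positivity alone, one convex program recovers the effects with average error tending to zero. (ii) For fixed $\kappa\in(0,1)$, it attains the minimax rate under *every* generalized treatment sensitivity model, without knowing the model or its sensitivity parameter. This rate is the model's own sharp bound for the average of $m$ fair coins. (iii) Under the marginal, Rosenbaum, Kullback–Leibler and $\chi^2$ models, intervals of any fixed width can be made valid for all but $O(\log m)$ outcomes, and this order is optimal. (iv) With $n$ units, the minimax rate is $n^{-1/2}+m^{-1/2}$.

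## 1 Introduction

Observational studies in genomics and in electronic health records often measure thousands of outcomes for a single treatment. Most outcomes are believed to be unaffected, but an unobserved confounder can bias all of them at once.

One remedy is causal sensitivity analysis. Frauen et al. (2024) unified the common sensitivity models as *generalized treatment sensitivity models* (GTSMs), which restrict the shift in the latent confounder caused by an intervention. Their framework also covers multiple outcomes. However, the analyst must choose a model and a parameter $\Gamma$, and additional outcomes never tighten the bound for a given one.

A second remedy uses the belief that most effects are zero to estimate the confounding (Leek & Storey, 2007; Wang et al., 2017). This gives point identification, but it assumes that the confounder acts through a few factors in a known functional form.

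We show that the factor model is unnecessary when the affected outcomes are located at random. The reason is that a single latent shift must produce the bias of every outcome. It cannot bias many unrelated outcomes at once. It can bias many related outcomes, but then the unaffected majority among them reveals the bias. We prove that these two mechanisms together cover every dependence structure.

Our **contributions** are: (1) We give an identification procedure that needs no factor model, designated negative controls, or sensitivity parameter. (2) We determine the minimax identification rate of every GTSM and show that the procedure attains all of these rates. (3) We derive bounds that fail for only logarithmically many outcomes, and the exact minimax error when negative controls are known. (4) We determine the finite-sample minimax rate.

## 2 Related work

Table 1 summarizes the closest work. Appendix A credits the proof techniques.

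**Causal sensitivity analysis:** Standard models include Rosenbaum's (1987), the marginal sensitivity model (MSM; Tan, 2006; Dorn & Guo, 2023), and $f$-sensitivity models (Jin et al., 2022). Frauen et al. (2024) compute bounds under general GTSMs, and Javurek et al. (2026) amortize this computation. Fogarty & Small (2016) and Frazier et al. (2026) exploit a confounder shared across outcomes for testing. Zheng et al. (2022) derive bounds under a factor model.

**Identification from multiple outcomes:** The closest result is by Wang et al. (2017), who identify sparse effects in a linear factor model by robust regression on the loadings. Zhou et al. (2020) use outcomes that are independent given the confounder. Other methods need designated negative controls, together with a factor model, bridge functions, or a recoverable embedding (Gagnon-Bartsch & Speed, 2012; Miao et al., 2018; Du et al., 2024). Empirical calibration (Schuemie et al., 2014) uses exchangeable negative controls to estimate the distribution of the bias, whose spread remains as uncertainty.

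**Synthetic control:** Chen (2023) bounds the regret of synthetic control under random treatment timing without an outcome model. Arkhangelsky & Hirshberg (2023) prove consistency when past outcomes approximate the unobserved heterogeneity. In both, the unaffected outcomes are known.

*Table 1: Approaches to confounding with multiple outcomes.*

| | Unrestricted outcome structure | No designated controls | Error vanishes |
|---|---|---|---|
| GTSM bounds | ✓ | ✓ | ✗ |
| Sparse effects in factor models | ✗ | ✓ | ✓ |
| Negative control identification | ✗ | ✗ | ✓ |
| Synthetic control regret | ✓ | ✗ | relative to the best weights |
| This paper (random affected set) | ✓ | ✓ | ✓ |

To our knowledge, no earlier result has all three properties.

## 3 Mathematical background

**Notation:** We write $\varepsilon_1,\varepsilon_2,\dots$ for independent fair signs and $S_k=\varepsilon_1+\dots+\varepsilon_k$. The quantile function of a random variable $Z$ is $q_Z$, and $[m]=\{1,\dots,m\}$.

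### 3.1 Problem setup

**Data generating process:** We have covariates $X$, an unobserved confounder $U$, a discrete or continuous treatment $A$, and outcomes $Y\in[-1,1]^m$. Until Sec. 5.3, we condition on $X=x$ and treat the observational law as known.

A *latent model* is a family of laws $\mathbb P(U\mid x,a')$, one for each treatment level $a'$. A *mechanism* generates the potential outcome $Y(a')$ from $U$ and noise. We fix a level $a$ of interest. We write $P$ for the law of $U$ and the noise given $(x,a)$, and $Q$ for their law given $x$.

**Assumption 1.** *(i) $Y=Y(A)$ (consistency). (ii) The noise is independent of $(U,A)$ given $X$ (latent unconfoundedness). (iii) $Q\ll P$ (latent positivity).*

We call $r(U)=dQ/dP$ the *latent shift*. Under $P$, the law of $Y(a)$ is the observed law $\mathbb P_{\rm obs}(Y\mid x,a)$.

**Causal queries:** Our targets and their observable counterparts are

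$$\theta_j=\mathbb E[Y_j(a)\mid x]=\mathbb E_P[r\,Y_j],\qquad o_j=\mathbb E[Y_j\mid x].$$

For a binary treatment and $a=0$, the difference $o_j-\theta_j$ is the propensity score times the effect on the treated.

Outcome $j$ is *unaffected* if $Y_j(a')=Y_j(a)$ for all $a'$, in which case $o_j=\theta_j$. We call the latent model together with the mechanism for $Y(a)$ the *baseline*.

**Assumption 2 (Random unaffected majority).** *The baseline is fixed first. A set $N\subseteq[m]$ is then drawn that contains each $j$ independently with probability at least $(1+\kappa)/2$. The outcomes in $N$ are unaffected. The mechanisms of the other outcomes at levels $a'\ne a$ are arbitrary and may depend on $N$.*

The set $N$ is not observed, and the effects may be chosen to imitate confounding. Only membership in $N$ is independent across outcomes. The outcomes themselves may be arbitrarily dependent.

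### 3.2 Causal sensitivity analysis

A GTSM consists of the laws that satisfy $\mathcal D_{x,a'}(\mathbb P(U\mid x),\mathbb P(U\mid x,a'))\le\Gamma$ for all $a'$ (Frauen et al., 2024). We use only the fact that this constraint leaves the mechanisms free. We therefore let $\mathcal M$ be any nonempty set of latent models that satisfy latent positivity, for a fixed treatment law.

**Definition 1.** *$\mathcal M$ is mixture-closed if, for confounders $U_1,\dots,U_K$ allowed by $\mathcal M$ and an independent random index $C$, the confounder $(C,U_C)$ is allowed by $\mathcal M$.*

**Sensitivity models from the literature:** The MSM bounds an odds ratio pointwise, and $f$-sensitivity models bound integrals of it. Both are therefore mixture-closed. Rosenbaum's model is contained in the MSM with the same $\Gamma$. The quantity $\mathrm{KL}(r)=\mathbb E_P[r\log r]$ is bounded under the MSM, Rosenbaum, Kullback–Leibler and $\chi^2$ models. We call these four the *standard models*.

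**Task:** A *scenario* consists of a baseline, a law for $N$, and effects as in Assumption 2. A *rule* $\tilde\theta$ maps the observational law to $\mathbb R^m$. We seek the minimax identification error

$$R_m(\mathcal M,\kappa)=\inf_{\tilde\theta}\ \sup_{\text{scenarios in }\mathcal M}\ \mathbb E\Big[\tfrac1m\|\tilde\theta-\theta\|_1\Big].$$

## 4 The coin bound of a sensitivity model

**Motivation:** Suppose that $k$ outcomes are independent fair coins in arm $a$. A confounder that biases all of them must divide its strength among them. The following quantity measures the bias it can give to each.

**Definition 2.** *For a nonnegative random variable $r$ with mean one, the coin bound is*

$$\delta_k(r)=\frac1k\int_0^1q_r(t)\,q_{S_k}(t)\,dt.$$

*We write $\delta_k(\mathcal M)$ for its supremum over the latent shifts in $\mathcal M$, each distributed under its own $P$.*

**Lemma 1.**

1. *$\delta_k(r)$ is the maximum of $\mathbb E_Q[\frac1k\sum_iZ_i]$ over mechanisms for $Z\in\{\pm1\}^k$ that make $Z$ uniform under $P$. Some maximizer has $\mathbb E_QZ_i=\delta_k(r)$ for all $i$.*
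2. *$\delta_k$ takes values in $[0,1]$, is convex and $1$-Lipschitz in $L^1(P)$, and satisfies $\delta_k(\mathbb E_P[r\mid Y])\le\delta_k(r)$.*
3. *$\delta_1(r)/\sqrt{3k}\le\delta_k(r)\le\sqrt{\min\{2\,\mathrm{KL}(r),\mathrm{Var}_P(r)\}/k}$.*
4. *$\delta_k(\mathcal M)\to0$ if and only if the latent shifts in $\mathcal M$ are uniformly integrable. In particular, $\delta_k(r)\to0$ for every fixed $r$.*

By part 1, $\delta_k(\mathcal M)$ is the sharp upper bound of Frauen et al. (2024) for the average of $k$ fair coins. Note that $\delta_1(r)>0$ unless $r\equiv1$. We say that $\mathcal M$ *allows confounding* if $\delta_1(\mathcal M)>0$.

## 5 Identification from many outcomes

We first define the procedure (Sec. 5.1), then state its guarantees (Sec. 5.2), and finally turn to finite samples (Sec. 5.3). All proofs are in Appendix B.

### 5.1 Learning the latent shift from the outcomes

**Motivation:** Sensitivity analysis searches for the shift that makes one query extreme. Under Assumption 2, we instead search for a moderate shift that leaves little to be explained by treatment effects.

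**Procedure:** Let $\mathcal W$ be the set of weights $w(Y)\ge0$ with $\mathbb E_Pw=1$, and put $\theta_j(w)=\mathbb E_P[wY_j]$. Let $\hat w\in\mathcal W$ minimize

$$\frac1m\sum_{j=1}^m|\theta_j(w)-o_j|+6\,\delta_m(w)\tag{1}$$

up to an additive tolerance $1/\sqrt m$. We report $\hat\theta=\theta(\hat w)$. This is a convex program that depends only on the observational law. It does not involve $\mathcal M$, $\Gamma$ or $\kappa$.

### 5.2 Theoretical guarantees

Assumption 1 is in force throughout.

**Theorem 1 (Minimax identification).** *Let Assumption 2 hold.*

*(a) For $\kappa>0$ and every scenario with latent shift $r$,*

$$\mathbb E\Big[\tfrac1m\|\hat\theta-\theta\|_1\Big]\le\frac1\kappa\Big(6\,\delta_m(r)+\frac{13}{\sqrt m}\Big).$$

*(b) For every GTSM, every $\kappa\in[0,1]$ and every $k\le m$,*

$$R_m(\mathcal M,\kappa)\ge\Big(1-\kappa\sqrt{\lceil m/k\rceil}\Big)\,\delta_k(\mathcal M).$$

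*(c) If $\mathcal M$ is mixture-closed and $\kappa>0$, then*

$$(1-\kappa)\,\delta_m(\mathcal M)\le R_m(\mathcal M,\kappa)\le\frac2\kappa\,\delta_m(\mathcal M).$$

**Corollary 1.** *In parts 2–4, let $\mathcal M$ allow confounding.*

1. *For any fixed baseline with infinitely many outcomes and any $\kappa>0$, we have $\frac1m\|\hat\theta-\theta\|_1\to0$ almost surely. No sensitivity model is needed.*
2. *For fixed $\mathcal M$ and $\kappa\in(0,1)$, we have $R_m\asymp\delta_m(\mathcal M)$, and $\hat\theta$ attains this rate. Thus $R_m\to0$ if and only if the latent shifts in $\mathcal M$ are uniformly integrable.*
3. *For each standard model, $R_m\asymp\min\{1,1/(\kappa\sqrt m)\}$ uniformly over $\kappa\in(0,\frac12]$.*
4. *The threshold one half is sharp: $R_m(\mathcal M,0)\ge\delta_1(\mathcal M)$ for all $m$.*
5. *For outcomes in $[0,1]$, replace each absolute difference of means in (1) by the Wasserstein distance $W_1$ between the two laws. The bound in Theorem 1(a) then holds for the average $W_1$ error of the interventional distributions.*

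**Intuition:** Consider a wrong shift. It worsens the fit on each unaffected outcome by its error there, and it improves the fit on each affected outcome by at most its error there. On average, it therefore loses $\kappa$ times its total error. It can win only by aligning its errors with the random set $N$. This amounts to biasing a randomly signed sum of the outcomes. Random signs destroy the dependence between the outcomes, so the possible gain is governed by the coin bound.

Theorem 1 controls an average, which says little about the affected outcomes if they are very rare. The next result provides bounds for individual outcomes.

**Theorem 2 (Bounds for all but logarithmically many outcomes).** *Let Assumption 2 hold with $\kappa\in(0,1)$.*

*(a) Let $\mathcal M$ be mixture-closed and $k\ge1$. There is a rule $\tilde\theta$, not depending on $\kappa$, with the following property. For every scenario in $\mathcal M$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, we have $|\tilde\theta_j-\theta_j|\le3\delta_k(\mathcal M)$ for all but at most*

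$$L=\frac2{\kappa^2}\Big((k-1)\log(2m+1)+\log\frac1\alpha\Big)$$

*outcomes.*

*(b) Let $\mathcal M$ be any GTSM and $h<\delta_1(\mathcal M)/2$. For every rule there is a scenario in which, with probability $1-o(1)$, the error exceeds $h$ on at least $c_\kappa\log m$ outcomes, where $c_\kappa>0$.*

Under a standard model, a half-width $h$ thus costs $O(\kappa^{-2}h^{-2}\log m)$ exceptions. (For Rosenbaum's model, use the enclosing MSM.) Suppose that we declare an effect whenever $o_j$ lies outside its interval. Then the false discoveries and the missed effects with $|o_j-\theta_j|>6\delta_k(\mathcal M)$ together number at most $L$.

When the unaffected outcomes are known, the coin bound is the exact answer.

**Theorem 3 (Exact value of negative controls).** *Let $\mathcal M$ be mixture-closed. After the baseline is fixed, a primary outcome $J$ is drawn uniformly from $[m]$ and revealed. Its effect is arbitrary, and all other outcomes are unaffected. Then*

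$$\inf_{\tilde\theta}\ \sup\ \mathbb E|\tilde\theta_J-\theta_J|=\delta_m(\mathcal M),$$

*where the supremum is over baselines in $\mathcal M$ and effects.*

### 5.3 Finite-sample instantiation

Let $A$ be discrete, and let the targets be the population means $\theta_j=\mathbb E[Y_j(a)]$. We observe $n$ i.i.d. units, whose variables $(X,U,A,Y(a))$ are independent of $N$.

We solve (1) with $P$ replaced by the empirical law of $Y$ in arm $a$, and with $o_j$ replaced by the full-sample mean. If arm $a$ is empty, we report zero. The covariates are treated as part of the confounder, so no propensity score or regression is fitted.

**Theorem 4 (Finite-sample minimax rate).** *Let Assumption 2 hold with $\kappa>0$, and let $\mathbb E[1/\mathbb P(A=a\mid X,U)]\le V$. Then*

$$\mathbb E\Big[\tfrac1m\|\hat\theta-\theta\|_1\Big]\le\frac{20}\kappa\bigg(\sqrt{\frac Vn}+\sqrt{\frac{\log(5V)}m}\bigg).$$

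*Conversely, for a binary treatment and $V\ge4$, every estimator has worst-case risk at least*

$$c\,(1-\kappa)\min\Big\{1,\ \sqrt{V/n}+\sqrt{\log(V)/m}\Big\}$$

*over this class, where $c>0$ is universal.*

Hence the parametric rate is attained under hidden confounding as soon as $m\ge n$.

## 6 Examples

We illustrate the results analytically.

**(i) The MSM:** Let the treatment be binary and $\pi=\mathbb P(a\mid x)$. The shift ranges over $[\pi+(1-\pi)/\Gamma,\ \pi+(1-\pi)\Gamma]$. The integral in Definition 2 is largest when $r$ takes only these two values, so

$$\delta_k(\mathcal M)=\frac{(1-\pi)(\Gamma-\Gamma^{-1})}k\int_{\Gamma/(1+\Gamma)}^1q_{S_k}(t)\,dt\le\frac{(1-\pi)(\Gamma-1)}{\sqrt{\Gamma k}}.$$

Take $\pi=\frac12$ and $\Gamma=2$. The sharp bounds for an outcome that is a fair sign in arm $a$ are $\pm0.25$. With $10{,}000$ outcomes, each affected with probability at most $\frac14$, Theorem 1(c) gives an average error below $0.015$. With 99 negative controls, Theorem 3 gives an error below $0.036$.

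**(ii) Total variation and Hellinger models:** These allow a fixed mass of $Q$ to sit on an event of arbitrarily small $P$-probability. Their shifts are not uniformly integrable, so $R_m$ does not vanish. The procedure is still consistent for each fixed baseline.

**Conclusion.** A restriction on the latent shift and a random unaffected majority together identify causal effects, with no structural model for the outcomes. The sensitivity model determines how fast the error vanishes, but the analyst does not need to know it.

## A Extended related work

**Overlap and balancing:** D'Amour et al. (2021) showed that strict overlap forces many weakly dependent covariates to be nearly balanced. This is the first of the two mechanisms in Sec. 1. Program (1) is a balancing method in the tradition of Hainmueller (2012), with the difference that an unknown subset of its balance targets is wrong.

**Corrupted regression:** Assumption 2 is a form of Massart noise (Massart & Nédélec, 2006; Diakonikolas et al., 2021). The use of an $\ell_1$ loss against randomly located corruptions is familiar from Candès et al. (2011). Our penalty is a quantile integral as in Kusuoka (2001). It resembles the sorted penalty of Bogdan et al. (2015) and the regularizers of Negrea et al. (2021).

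**Sequential prediction:** The forecaster in Lemma 4 follows Cover (1965), Cesa-Bianchi et al. (1997) and Rakhlin et al. (2012). The step specific to our setting identifies its value with the coin bound. Deriving covers from mistake bounds follows Zhang (2002), and selection by pairwise majorities follows the tournament method (Lugosi & Mendelson, 2020).

## B Proofs

We use three standard facts.

- *Rearrangement:* $\mathbb E[ZZ']\le\int q_Zq_{Z'}$ for integrable $Z$ and bounded $Z'$.
- *Association:* if $w\ge0$ has mean one and $\phi$ is bounded and nonincreasing, then $\int q_w\phi\le\int\phi$.
- *Contraction* (Meir & Zhang, 2003): for $K$-Lipschitz functions $\phi_j$ and any offset $c(w)$,

$$\mathbb E\sup_w\Big\{c(w)+\sum_j\varepsilon_j\phi_j(\theta_j(w))\Big\}\le\mathbb E\sup_w\big\{c(w)+K\langle\varepsilon,\theta(w)\rangle\big\}.$$

We put $\sigma_j=1$ for $j\in N$ and $\sigma_j=-1$ otherwise, so that $\mathbb E\sigma_j\ge\kappa$.

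### B.1 Proof of Lemma 1

**Part 1.** We have $\mathbb E_Q\sum_iZ_i=\mathbb E_P[r\sum_iZ_i]\le k\delta_k(r)$ by rearrangement. For equality, break ties in $r$ with independent noise to obtain $T$ that is uniform on $(0,1)$ under $P$ and satisfies $r=q_r(T)$. Draw $Z$ uniformly among the sign vectors with sum $q_{S_k}(T)$. Then $Z$ is uniform under $P$, is exchangeable under $Q$, and attains the bound.

**Part 2.** By part 1, $\delta_k$ is a maximum of linear functionals of norm at most one on $L^1(P)$. One of them is zero, namely the one for an independent $Z$. For the last claim, take $Z$ generated from $Y$ and fresh noise that is optimal for $w_0=\mathbb E_P[r\mid Y]$. Then $k\delta_k(w_0)=\mathbb E_P[r\sum_iZ_i]\le k\delta_k(r)$.

**Part 3.** Cauchy–Schwarz gives the variance bound. The entropy inequality gives $\lambda\,\mathbb E_Q\sum_iZ_i\le\mathrm{KL}(r)+k\lambda^2/2$, and we optimize over $\lambda>0$.

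For the lower bound, let $Z_0$ be optimal for $k=1$. Put $Z_i=Z_0\,\mathrm{sgn}(S_k)\,\varepsilon_i$, with fresh signs $\varepsilon_i$ and $\mathrm{sgn}(0)=1$. Then $Z$ is uniform under $P$, and $\mathbb E_Q\sum_iZ_i=\delta_1(r)\,\mathbb E|S_k|$. Hölder's inequality and $\mathbb ES_k^4\le3k^2$ give $\mathbb E|S_k|\ge\sqrt{k/3}$.

**Part 4.** Splitting $r$ at level $K$ gives $\delta_k(r)\le K/\sqrt k+\mathbb E_P(r-K)_+$. Hence uniform integrability suffices.

If it fails, there is $c>0$ such that, for every $k$, some shift has $\mathbb E_P[r;\,r>2^k]\ge c$. Since $P(r>2^k)\le2^{-k}$ and $q_{S_k}=k$ on $(1-2^{-k},1)$, association gives

$$k\delta_k(r)\ge kc-\int q_r\,(q_{S_k})_-\ge kc-\sqrt k.\qquad\square$$

### B.2 Three auxiliary lemmas

Lemma 2 reduces the error to a random-sign supremum. Lemma 3 bounds this supremum for all shifts at once, and Lemma 4 bounds it with the exact constant for a mixture-closed model.

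**Lemma 2.** *Fix, before $N$ is drawn, a vector $\theta\in[-1,1]^m$, a family $\theta(w)\in[-1,1]^m$, and a penalty $\Omega(w)\ge0$. Suppose that $o_j=\theta_j$ on $N$, and that $\hat w$ minimizes $\|\theta(w)-o\|_1+\Omega(w)$ up to $\tau$. Then, for every $w_0$,*

$$\kappa\|\theta(\hat w)-\theta\|_1\le\|\theta(w_0)-\theta\|_1+\Omega(w_0)+\tau+G.$$

*Here $G$ depends only on $\sigma$, changes by at most $4$ when one $\sigma_j$ changes, and satisfies*

$$\mathbb EG\le\mathbb E\sup_w\{2\langle\varepsilon,\theta(w)\rangle-\Omega(w)\}.$$

*Proof.* Put $d_j(w)=|\theta_j(w)-\theta_j|\le2$. For every $j$,

$$|\theta_j(w)-o_j|-|\theta_j(w_0)-o_j|\ge\sigma_jd_j(w)-d_j(w_0).\tag{2}$$

This is an equality on $N$ and the triangle inequality off $N$. Summing (2) at $\hat w$ and using near-optimality gives

$$\sum_j\sigma_jd_j(\hat w)+\Omega(\hat w)\le\|\theta(w_0)-\theta\|_1+\Omega(w_0)+\tau.$$

Since $\mathbb E\sigma_j\ge\kappa$, the first claim holds with

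$$G=\sup_w\Big\{\sum_j(\mathbb E\sigma_j-\sigma_j)\,d_j(w)-\Omega(w)\Big\},$$

which has the stated bounded differences.

By Jensen's inequality, replacing $\mathbb E\sigma_j$ by an independent copy $\sigma_j'$ can only increase $\mathbb EG$. The differences $\sigma_j'-\sigma_j$ are independent and symmetric, so they may be replaced by $\varepsilon_j|\sigma'_j-\sigma_j|$. Conditionally on $(\sigma,\sigma')$, apply contraction to the $2$-Lipschitz functions $t\mapsto|\sigma_j'-\sigma_j|\,|t-\theta_j|$. $\square$

**Lemma 3.** *For every law $P$ of $Y\in[-1,1]^m$,*

$$\mathbb E\sup_{w\in\mathcal W}\{\langle\varepsilon,\theta(w)\rangle-3m\,\delta_m(w)\}\le6\sqrt m.$$

*Proof.* **Step 1 (a binomial lower tail).** We claim that

$$\Pr(S_m\ge y-\sqrt m)\ge\tfrac14e^{-2y^2/m}\qquad(0\le y\le m).\tag{3}$$

Let $p$ be the left side. For independent signs with mean $y/m$, the same event has probability at least $\frac12$ by Cantelli's inequality. The Kullback–Leibler divergence of these signs from fair signs is at most $y^2/m$. Data processing gives $\frac12\log(1/p)-\log2\le y^2/m$, which is (3).

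**Step 2 (stochastic domination).** Fix $\varepsilon$ and put

$$H=\langle\varepsilon,Y\rangle,\qquad\Lambda=\mathbb E_Pe^{H^2/(4m)},\qquad b=2\sqrt{m\log(4\Lambda)}.$$

For $y\ge0$, Markov's inequality gives $P(H>\sqrt8\,y+b)\le\frac14e^{-2y^2/m}$. The left side is zero for $y>m$. By (3), $H$ is therefore stochastically dominated by $\sqrt8\,(S_m+\sqrt m)_++b$.

**Step 3 (integration).** By association,

$$\int q_w\,(q_{S_m}+\sqrt m)_+\le m\delta_m(w)+\sqrt m+\mathbb E(S_m+\sqrt m)_-\le m\delta_m(w)+\tfrac98\sqrt m.$$

The last step uses $(s+\sqrt m)_-\le s_-^2/(4\sqrt m)$. Rearrangement and Step 2 now give, for all $w$,

$$\langle\varepsilon,\theta(w)\rangle=\mathbb E_P[wH]\le3m\delta_m(w)+3.2\sqrt m+b.$$

For fixed $Y$, we have $\mathbb E_\varepsilon e^{\lambda H}\le e^{m\lambda^2/2}$. Averaging over $\lambda\sim\mathcal N(0,1/(2m))$ gives $\mathbb E_\varepsilon e^{H^2/(4m)}\le\sqrt2$. Hence $\mathbb E\Lambda\le\sqrt2$, and Jensen's inequality yields $\mathbb Eb\le2\sqrt{m\log(4\sqrt2)}\le2.7\sqrt m$. $\square$

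Let $\Theta$ be the joint identified set under $\mathcal M$ alone. It consists of the vectors $\theta$ of all baselines in $\mathcal M$ that reproduce $\mathbb P_{\rm obs}(Y\mid x,a)$. It contains the true $\theta$ and does not depend on $N$.

**Lemma 4.** *Let $\mathcal M$ be mixture-closed and $k\ge1$.*

*(a) For any indices $j_t=j_t(\varepsilon_1,\dots,\varepsilon_{t-1})\in[m]$,*

$$\mathbb E\sup_{\theta\in\Theta}\sum_{t=1}^k\varepsilon_t\theta_{j_t}\le k\,\delta_k(\mathcal M).$$

*(b) There are forecasts $c^t\in\mathbb R^m$, depending only on $\Theta$, $k$ and $(j_u,s_u)_{u<t}$, such that for all sequences $(j_t,s_t)\in[m]\times\{\pm1\}$ and all $\theta\in\Theta$,*

$$\sum_{t=1}^ks_t(\theta_{j_t}-c^t_{j_t})\le k\,\delta_k(\mathcal M).\tag{4}$$

*Proof.* (a) For each $\varepsilon\in\{\pm1\}^k$, choose $\theta^\varepsilon\in\Theta$ and a baseline that realizes it. Mix these baselines with the uniform index $C=\varepsilon$. The mixed latent model lies in $\mathcal M$. All components give $Y(a)$ the same law under $P$, so $Y(a)$ is independent of $\varepsilon$ under $P$.

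Take fresh independent uniforms $\eta_t$ on $[-1,1]$ and set

$$Z_t=\varepsilon_t\,\mathrm{sgn}\big(Y_{j_t}(a)-\eta_t\big).$$

Given $(Y(a),\eta)$, the second factor depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. The map $\varepsilon\mapsto Z$ is then a bijection, so $Z$ is uniform under $P$. By Lemma 1,

$$\mathbb E\sum_t\varepsilon_t\theta^\varepsilon_{j_t}=\mathbb E_Q\sum_tZ_t\le k\,\delta_k(\mathcal M).$$

Take the supremum over the choices of $\theta^\varepsilon$.

(b) Let $e_j$ be the coordinate vectors. Define

$$\Phi_k(z)=\sup_{\theta\in\Theta}\langle z,\theta\rangle,\qquad\Phi_{t-1}(z)=\max_j\tfrac12\big[\Phi_t(z+e_j)+\Phi_t(z-e_j)\big].$$

Following the maximizing indices and applying (a) gives $\Phi_0(0)\le k\delta_k(\mathcal M)$. Put $z_t=\sum_{u\le t}s_ue_{j_u}$ and

$$c^t_j=\tfrac12\big[\Phi_t(z_{t-1}+e_j)-\Phi_t(z_{t-1}-e_j)\big].$$

For either sign $s_t$, we have $\Phi_t(z_t)\le\Phi_{t-1}(z_{t-1})+s_tc^t_{j_t}$. Summing and using $\langle z_k,\theta\rangle\le\Phi_k(z_k)$ gives (4). $\square$

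### B.3 Proof of Theorem 1

**(a)** Apply Lemma 2 with $\Omega=6m\delta_m$, $\tau=\sqrt m$ and $w_0=\mathbb E_P[r\mid Y]$. Then $\theta(w_0)=\theta$ and $\delta_m(w_0)\le\delta_m(r)$. Lemma 3 gives $\mathbb EG\le12\sqrt m$.

**(b)** Fix a latent model in $\mathcal M$. Put $\beta=\delta_k(r)$ and take $Z$ from Lemma 1 with $\mathbb E_QZ_i=\beta$. Split $[m]$ into $k$ blocks of size at most $\ell=\lceil m/k\rceil$, and let $i(j)$ be the block of $j$.

Draw $v$ uniformly from $\{\pm1\}^k$, and independently draw the $\sigma_j$ with mean $\kappa$. Set

$$Y_j(a)=v_{i(j)}Z_{i(j)},\qquad Y_j(a')=\sigma_jY_j(a)\quad(a'\ne a).$$

For each $v$, this is a scenario with $\theta_j=\beta v_{i(j)}$.

The law in arm $a$ does not depend on $(v,\sigma)$, because $Z$ is uniform under $P$. The laws in the other arms depend only on the products $\sigma_jv_{i(j)}$. All information about $v_i$ thus consists of at most $\ell$ independent signs with mean $\kappa v_i$.

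The two laws of these signs have Hellinger affinity at least $(1-\kappa^2)^{\ell/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\kappa^2)^\ell}\le\kappa\sqrt\ell$. Since $|t-\beta|+|t+\beta|\ge2\beta$, every rule, even a randomized one, has Bayes error at least $\beta(1-\kappa\sqrt\ell)$ on each outcome. Take the supremum over latent models.

**(c)** The lower bound is (b) with $k=m$. For the upper bound, minimize $\|\theta'-o\|_1$ over $\theta'$ in the closure of $\Theta$. Apply Lemma 2 with $\Omega=0$, $\tau=0$ and the true $\theta$ as comparator. Lemma 4(a) with $k=m$ and $j_t=t$ gives $\mathbb EG\le2m\delta_m(\mathcal M)$. $\square$

### B.4 Proof of Corollary 1

1. McDiarmid's inequality gives $\Pr(G>12\sqrt m+4\sqrt{m\log m})\le m^{-2}$. Combine Lemma 2, the Borel–Cantelli lemma and $\delta_m(r)\to0$.
2. Use Theorem 1(b) with $k=m$. In Theorem 1(a), absorb the second term using $1/\sqrt m\le\sqrt3\,\delta_m(\mathcal M)/\delta_1(\mathcal M)$. The last claim is part 4 of Lemma 1.
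3. The upper bound follows from Theorem 1(a), Lemma 1 and the trivial bound $R_m\le1$. For the lower bound, take $\ell=\lfloor1/(4\kappa^2)\rfloor$ and $k=\lceil m/\ell\rceil\le8\kappa^2m+1$. Theorem 1(b) gives $R_m\ge\delta_k(\mathcal M)/2\ge\delta_1(\mathcal M)/\sqrt{12k}$.
4. Use Theorem 1(b) with $k=1$.
5. The distance $W_1$ is the integral over $t\in[0,1]$ of the absolute difference of the means of $\mathbf 1\{Y_j\le t\}$. Inequality (2) holds for each $t$, and we integrate it. The resulting $G$ is at most $\int_0^1G_t\,dt$, where $G_t$ is the supremum for threshold $t$. This is measurable in $t$ because $\mathcal W$ is separable in $L^1(P)$. The proof of Lemma 3 applies with $H=\sum_j\varepsilon_j\mathbf 1\{Y_j\le t\}$, so $\mathbb EG_t\le12\sqrt m$. $\square$

### B.5 Proof of Theorem 2

**(a)** Write $\delta=\delta_k(\mathcal M)$.

**Step 1 (a small cover).** Let $\mathcal C$ be the set of all forecasts $c^t$, $t\le k$, from Lemma 4(b). Then

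$$|\mathcal C|\le\sum_{t=0}^{k-1}(2m)^t\le(2m+1)^{k-1}.$$

Some $c^\ast\in\mathcal C$ satisfies $\|c^\ast-\theta\|_\infty\le\delta$. Otherwise, we could choose $(j_t,s_t)$ at each step so that every summand in (4) exceeds $\delta$. Neither $\mathcal C$ nor $c^\ast$ depends on $N$.

**Step 2 (selection).** Let $D(c,c')=\{j:|c_j-c_j'|>2\delta\}$. Say that $c$ *beats* $c'$ if $|c_j-o_j|\le\delta$ for more than half of the indices in $D(c,c')$. Two candidates cannot beat each other. Let $\tilde\theta\in\mathcal C$ minimize

$$\Delta(c)=\max\{|D(c,c')|:\ c'\in\mathcal C,\ c\text{ does not beat }c'\}.$$

**Step 3 (validity).** We have $|c_j^\ast-o_j|\le\delta$ on $N$. By Hoeffding's inequality, $c^\ast$ fails to beat $c'$ with probability at most $\exp(-\kappa^2|D(c^\ast,c')|/2)$. A union bound gives $\Delta(\tilde\theta)\le\Delta(c^\ast)\le L$ with probability at least $1-\alpha$.

One of $\tilde\theta$ and $c^\ast$ does not beat the other, so $|D(\tilde\theta,c^\ast)|\le L$. Outside this set, $|\tilde\theta_j-\theta_j|\le3\delta$.

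**(b)** Choose a latent model and a sign $Z$ that is fair under $P$ and has $\mathbb E_QZ>2h$. Let each outcome lie outside $N$ with probability $p=(1-\kappa)/2$. Form $\lfloor m/\ell\rfloor$ blocks of size $\ell=\lfloor\log m/(2\log(1/p))\rfloor$, and set leftover outcomes to zero.

In baseline $0$, the outcomes of each block are copies of one fair sign, and these signs are independent of each other and of $U$. In baseline $B$, the sign of block $B$ is replaced by $Z$.

Consider baseline $B$ with all effects equal to zero. If, for some $B$, the rule errs by more than $h$ on at least $\ell/2$ outcomes of block $B$, we are done.

Otherwise, consider baseline $0$. Since $p^\ell\ge m^{-1/2}$, some block $B$ lies entirely outside $N$ with probability $1-o(1)$. Set $Y_j(a')=Z$ for $j\in B$ and $a'\ne a$, and let all other effects be zero. The observational law is then that of baseline $B$ without effects. The rule is thus within $h$ of $\mathbb E_QZ$ on more than $\ell/2$ outcomes whose true value is zero. $\square$

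### B.6 Proof of Theorem 3

**Upper bound.** Use Lemma 4(b) with $k=m$, $j_t=t$ and $s_t=\mathrm{sgn}(\theta_t-c_t^t)$. The forecast $c^J_J$ depends only on $\Theta$ and on $\theta_t=o_t$ for $t<J$, so it is a valid rule. By (4),

$$\mathbb E|c^J_J-\theta_J|=\frac1m\sum_{t=1}^m|c_t^t-\theta_t|\le\delta_m(\mathcal M).$$

**Lower bound.** Take $Z$ from Lemma 1 with $k=m$, and draw $v$ uniformly from $\{\pm1\}^m$. Set $Y_j(a)=v_jZ_j$ for all $j$, and $Y_J(a')=0$ for $a'\ne a$. The observational law does not depend on $v_J$, while $\theta_J=v_J\delta_m(r)$. Every rule therefore has Bayes error at least $\delta_m(r)$. Take the supremum over $\mathcal M$. $\square$

### B.7 Proof of Theorem 4

**Upper bound.** Put

$$\omega_i=\frac{\mathbf 1\{A_i=a\}}{\mathbb P(A=a\mid X_i,U_i)},\qquad\bar\omega=\frac1n\sum_i\omega_i,\qquad\bar\theta_j=\frac1n\sum_iY_{ij}(a).$$

Then $\mathbb E[\omega_i\mid X_i,U_i,Y_i(a)]=1$ and $\mathbb E\omega_i^2\le V$. For $j\in N$, the full-sample mean equals $\bar\theta_j$.

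Let $w_0$ be proportional to $\omega_i$ on arm $a$. If units have equal outcome vectors, averaging their weights preserves $\theta(w_0)$ and does not increase $\delta_m(w_0)$. Condition on $(X_i,U_i,A_i,Y_i(a))_{i\le n}$. Lemmas 2 and 3, applied with target $\bar\theta$, give

$$\kappa\,\mathbb E_N\tfrac1m\|\hat\theta-\bar\theta\|_1\le\tfrac1m\|\theta(w_0)-\bar\theta\|_1+6\delta_m(w_0)+13/\sqrt m.\tag{5}$$

If arm $a$ is empty, (5) holds with the conventions $\theta(w_0)=0$ and $\delta_m(w_0)=0$.

For the first term, we write

$$\theta_j(w_0)-\bar\theta_j=(1-\bar\omega)\,\theta_j(w_0)+\frac1n\sum_i(\omega_i-1)Y_{ij}(a).$$

Each summand has expected absolute value at most $\sqrt{V/n}$.

For the second term, on the event $\bar\omega\ge\frac12$, Jensen's inequality gives $\mathrm{KL}(w_0)\le\log(1+\frac4n\sum_i\omega_i^2)$. The complementary event has probability at most $2\sqrt{V/n}$. Lemma 1 and Jensen's inequality then yield

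$$\mathbb E\,\delta_m(w_0)\le\sqrt{2\log(5V)/m}+2\sqrt{V/n}.$$

Finally, $\mathbb E|\bar\theta_j-\theta_j|\le1/\sqrt n$. Since $V\ge1$, the risk is at most $\kappa^{-1}\big(15\sqrt{V/n}+19\sqrt{\log(5V)/m}\big)$.

**Lower bound in $m$.** Let $U$ be a fair bit with $\mathbb P(A=a\mid U=0)=\frac12$ and $\mathbb P(A=a\mid U=1)=1/V$. This lies in the class, and $p=P(U=1)=2/(V+2)\le\frac13$. Let $\mu$ be the average of $q_{S_m}$ over $(1-p,1)$. Then

$$\delta_m(r)=\frac{1-2p}{2(1-p)}\cdot\frac\mu m\ge\frac\mu{4m}.$$

We always have $\mu\ge\mathbb E|S_m|\ge\sqrt{m/3}$. For $V\ge64$, we have $\log(1/(4p))\ge\frac12\log V$, so (3) also gives $\mu\ge\min\{m,\frac12\sqrt{m\log V}\}-\sqrt m$. Together these imply $\delta_m(r)\ge c\min\{1,\sqrt{\log(V)/m}\}$.

An estimator is a randomized function of the observational law. The proof of Theorem 1(b) with $k=m$ therefore bounds its worst-case risk below by $(1-\kappa)\delta_m(r)$.

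**Lower bound in $n$.** Let there be no confounding and let $\mathbb P(A=a)=1/V$. Put $h=\frac14\min\{1,\sqrt{V/n}\}$ and draw $v$ uniformly from $\{\pm1\}^m$. Let the $Y_j(a)$ be independent signs with means $v_jh$, and set $Y_j(a')=\sigma_jY_j(a)$ with $\mathbb E\sigma_j=\kappa$.

Fix $j$, and reveal all products $\sigma_iv_i$ and all $v_i$ with $i\ne j$. Each value of $v_j$ still has probability at least $(1-\kappa)/2$. The two resulting sample laws differ only in arm $a$, and their Kullback–Leibler divergence is

$$\frac nV\,h\log\frac{1+h}{1-h}\le\frac{4nh^2}V\le\frac14.$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. The Bayes error on outcome $j$ is thus at least $(1-\kappa)h/2$. Taking the larger of the two lower bounds completes the proof. $\square$

## C Discussion on limitations and future work

**Limitations:** Assumption 2 is substantive, and sparsity alone cannot replace it. If an adversary may choose a fraction $p$ of the outcomes to affect, the construction in Theorem 2(b) with one block of size $pm$ forces an average error of at least $p\,\delta_1(\mathcal M)/2$. For the same reason, our guarantees concern most outcomes or a randomly chosen one, and do not extend to a prespecified outcome in the worst case. Effects on the treated need Assumption 2 only at the control level, while a contrast between two intervention levels needs it at both.

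The dependence on $\kappa$ is shown to be optimal only for $\kappa\le\frac12$ and models with $\delta_k=O(k^{-1/2})$. The rule in Theorem 2 enumerates $m^{O(k)}$ candidates. For continuous treatments, the lower bounds impose no continuity in the dose. The constants in (1) are not optimized, and we have not evaluated the procedure empirically.

**Future work:** It remains open whether the guarantee of Theorem 2 can be achieved in time polynomial in both $m$ and $k$, and whether Theorem 3 holds with the same constant for Rosenbaum's model.
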